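\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{On Godsil's conjecture in an arbitrary orthonormal basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke and Touri proved Godsil's conjecture that almost every graph is controllable. Their argument needs matrix entries that are independent and symmetrically distributed. We show that neither property is necessary. Let $B_1,\dots,B_N$ be any orthonormal basis, or Parseval frame, of the real symmetric $n\times n$ matrices. Let $W=\sum_i\xi_iB_i$, where the $\xi_i$ are independent and uniformly bounded, with mean zero and variance one. For each fixed $b\neq0$, the pair $(W,b)$ is controllable, and hence $W$ has simple spectrum, with probability at least $1-Ce^{-cn}$. The constants depend only on the bound for the $\xi_i$, and the exponential order is optimal. Applications include $G(n,p)$ for every fixed $p\in(0,1)$, and Laplacians of dense random Schreier multigraphs of $2$-transitive groups. For an arbitrary orthonormal basis of all real $n\times n$ matrices, the same proof gives an exponential bound on the singularity probability. In place of Littlewood--Offord theory, we use a differential inequality for small ball probabilities.
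\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A linear system whose parameters have a continuous distribution is almost surely controllable. For discrete parameters, as in an unweighted network, there is no such soft argument. This paper asks how much of the structure of a discrete model is needed for controllability to remain typical.

\begin{definition}[Controllable]
For a real $n\times n$ matrix $A$ and $b\in\R^n$, the pair $(A,b)$ is \emph{controllable} if $b,Ab,\dots,A^{n-1}b$ span $\R^n$.
\end{definition}

Godsil \cite{G} conjectured that the adjacency matrix of $G(n,1/2)$ and the all-ones vector $\1_n$ form a controllable pair with probability tending to one. O'Rourke and Touri \cite{OT} proved this, with failure probability $O(n^{-\alpha})$ for every $\alpha$. They also treated Wigner matrices with symmetrically distributed entries, for inputs most of whose coordinates are nonzero rationals of bounded height. They closed by asking about other inputs, about entries that are not symmetric, and about dependent structures such as Laplacians.

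A Wigner matrix is a random combination of the standard basis of the space $\Sym_n$ of real symmetric matrices. We prove that the choice of basis is irrelevant.

\begin{theorem}\label{thm:basis}
Let $B_1,\dots,B_N$ be any orthonormal basis of $\Sym_n$ for the trace inner product. Let $\xi_1,\dots,\xi_N$ be independent real random variables with mean zero, variance one, and $|\xi_i|\le K$. For every nonzero $b\in\R^n$, the pair $(\sum_i\xi_iB_i,b)$ is controllable with probability at least $1-Ce^{-cn}$, where $C,c>0$ depend only on $K$.
\end{theorem}

Here every entry of the matrix may depend on every $\xi_i$. There need be no row or block that is independent of the rest, and the law need not be invariant under changes of coordinate signs. A slightly more general result, Theorem \ref{thm:main}, has the following consequences for graphs. As in \cite{OT}, $G(n,p,q)$ denotes $G(n,p)$ with a loop placed at each vertex independently with probability $q$.

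\begin{theorem}\label{thm:Gnp}
Fix $0<p<1$ and $0\le q\le1$, and let $A_n$ be the adjacency matrix of $G(n,p,q)$. Then $(A_n,\1_n)$ is controllable with probability at least $1-Ce^{-cn}$, where $C,c>0$ depend only on $p$ and $q$.
\end{theorem}

The exponential order cannot be improved. In $G(n,p)$, vertices $1$ and $2$ have the same neighbors among the other vertices with probability $(p^2+(1-p)^2)^{n-2}$, and then $(A_n,\1_n)$ is uncontrollable. The same obstruction applies to Theorem \ref{thm:basis} with the standard basis and random signs.

\begin{theorem}\label{thm:schreier}
Fix $0<p<1$. Let $\Gamma$ be a $2$-transitive group of $n\times n$ permutation matrices, and let $S$ contain each element of $\Gamma$ independently with probability $p$. Let
$$ \mathcal{L}=\sum_{P\in S}(2I-P-P^\T) $$
be the Laplacian of the resulting Schreier multigraph. If $b$ is the indicator vector of a fixed nonempty proper set of vertices, then $(\mathcal L,b)$ is controllable with probability at least $1-Ce^{-cn}$, where $C,c>0$ depend only on $p$.
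\end{theorem}

\subsection{Overview and outline}
The theorem of O'Rourke and Touri was extended to directed graphs by Luh and O'Rourke \cite{LO}. It is an ingredient in Xiang's recent proof \cite{X} that almost all graphs are determined by their generalized spectrum.

A controllable symmetric matrix has simple spectrum. For Wigner matrices, simplicity was proved by Tao and Vu \cite{TV}, and with exponentially small failure probability by Campos, Jenssen, Michelen, and Sahasrabudhe \cite{CJMS2}. For the related singularity problem, exponential bounds are due to Kahn, Koml\'os, and Szemer\'edi \cite{KKS} in the iid case and to \cite{CJMS1} in the symmetric case. The sharp exponents for random signs are obtained in \cite{Ti} and in the preprint \cite{OA}. All of these arguments expose rows or blocks of the matrix. For general sums of independent matrices, Brailovskaya and van Handel \cite{BvH} proved universality of the spectrum, but at scales too coarse to detect an exact degeneracy.

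We replace the least common denominator of \cite{RV}, on which \cite{OT} is based, by the logarithm of the ratio of a small ball probability to its Gaussian value. The new step is a differential inequality for this quantity, Lemma \ref{lemma:drift}. Several supporting ideas are borrowed.
\begin{itemize}
\item Comparison with a lazier random walk goes back to Hal\'asz \cite{Ha} and to \cite{KKS}.
\item Choosing the test vector at random, and stopping at a threshold scale, is in the spirit of Tikhomirov's inversion of randomness \cite{Ti}.
\item Lemma \ref{lemma:cumulant} uses Ginibre's duplication of variables \cite{Gi}. It is a Poisson version of an inequality of Regev and Stephens-Davidowitz \cite{RS} for Gaussians on lattices.
\item Lemma \ref{lemma:dual} uses the Cram\'er--Rao inequality much as Mermin \cite{Me} did for classical spin systems.
\item The drift argument is modeled on the contraction inequalities of Eskin, Margulis, and Mozes \cite{EMM}.
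\end{itemize}

Section \ref{sec:model} defines our matrices, and Section \ref{sec:results} states the main results about them. Section \ref{sec:cor} deduces the theorems above. Section \ref{sec:reduction} reduces the main results to a small ball estimate, which is proved in Sections \ref{sec:flat}--\ref{sec:final}.

\subsection{Notation}
We write $|x|$ for the Euclidean norm and $\|A\|$ for the spectral norm. We put $\langle A,B\rangle=\tr(A^\T B)$ and $\|A\|_2^2=\langle A,A\rangle$. The positive semidefinite order is $\preceq$, and $A-\lambda$ means $A-\lambda I$. The positive constants $C,c$ may change from line to line. Unless stated otherwise they depend only on $K$; they never depend on $N$. In the proofs, $n$ is large in terms of all fixed parameters.

\section{Isotropic random matrices}\label{sec:model}

Let $\M$ be either $\Sym_n$, which we call \emph{case (S)}, or the space $\R^{n\times n}$ of all real matrices, which we call \emph{case (N)}.

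\begin{definition}[Isotropic matrix]
Let $K\ge1$. A random matrix $W=\sum_{i=1}^N\xi_iB_i$ is \emph{$K$-isotropic in $\M$} if
\begin{itemize}
\item the $\xi_i$ are independent and real, with mean zero, variance one, and $|\xi_i|\le K$;
\item the $B_i\in\M$ are deterministic, and for all $\Theta\in\M$,
\begin{equation}\label{eq:iso}
\Bigl|\sum_{i=1}^N\langle\Theta,B_i\rangle^2-\|\Theta\|_2^2\Bigr|\le K\sum_{a=1}^n\Theta_{aa}^2 .
\end{equation}
\end{itemize}
\end{definition}

The left side of \eqref{eq:iso} vanishes for an orthonormal basis and, by definition, for a Parseval frame. The right side leaves room for a different diagonal, such as the zero diagonal of a graph.

By \eqref{eq:iso}, the self-adjoint operator $\Theta\mapsto\sum_i\langle\Theta,B_i\rangle B_i-\Theta$ has norm at most $K$ and vanishes on matrices with zero diagonal. Let $z\odot u$ be the orthogonal projection of $zu^\T$ onto $\M$. Then $z^\T B_iu=\langle z\odot u,B_i\rangle$, and so
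\begin{equation}\label{eq:frame}
\tfrac12|z|^2|u|^2-\sum_az_a^2u_a^2\le\|z\odot u\|_2^2-\sum_az_a^2u_a^2\le\sum_i(z^\T B_iu)^2\le C|z|^2|u|^2 .
\end{equation}
We will use the following consequences of \eqref{eq:iso} without comment:
\begin{equation}\label{eq:sums}
\Bigl\|\sum_iy_iB_i\Bigr\|_2\le C|y|,\qquad \sum_i|B_iu|^2\le Cn|u|^2,\qquad \sum_i\|B_i\|_2^2\le Cn^2 .
\end{equation}
In particular $\|B_i\|_2\le C$. Apply Hoeffding's inequality to $z^\T Wu$, with $z$ and $u$ ranging over a $1/4$-net of the sphere of size at most $9^n$. This gives $C_0=C_0(K)\geq 1$ with
\begin{equation}\label{eq:norm}
\Prob(\|W\|>C_0\sqrt n)\le e^{-n}.
\end{equation}

\section{Main results for isotropic matrices}\label{sec:results}

For $A\in\Sym_n$, the Popov--Belevitch--Hautus (PBH) test \cite[Section 12.2]{He} says that $(A,b)$ is controllable if and only if no eigenvector of $A$ is orthogonal to $b$. Equivalently,
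$$ d(A,b):=\min_{\lambda\in\R,\ |v|=1}\bigl(|(A-\lambda)v|^2+(b\cdot v)^2\bigr)^{1/2} $$
is positive. This is the \emph{distance to uncontrollability} of \cite{Ei}.

\begin{theorem}[Main result: controllability]\label{thm:main}
For every $K\ge1$ there is $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$ and $n\ge n_0(K,\eps)$. If $W$ is $K$-isotropic in $\Sym_n$ and $b$ is a deterministic unit vector, then
$$ \Prob\bigl(d(W,b)\le e^{-5\eps n}\bigr)\le e^{-\eps n}. $$
\end{theorem}

\begin{corollary}[Simple spectrum]\label{cor:simple}
In the setting of Theorem \ref{thm:main}, with probability at least $1-e^{-\eps n}$, all gaps between the $n$ eigenvalues of $W$ exceed $e^{-5\eps n}$, and every unit eigenvector $v$ satisfies $|b\cdot v|>e^{-5\eps n}$.
\end{corollary}

\begin{corollary}[Wigner matrices]\label{cor:wigner}
Let $\xi$ and $\zeta$ be bounded real random variables, where $\xi$ has mean zero and positive variance. Let $W\in\Sym_n$ have independent entries, distributed as $\xi$ above the diagonal and as $\zeta$ on it. For every nonzero $b\in\R^n$, the pair $(W,b)$ is controllable with probability at least $1-Ce^{-cn}$, where $C,c>0$ depend only on $\xi$ and $\zeta$.
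\end{corollary}

The proof also gives the Kahn--Koml\'os--Szemer\'edi theorem in every orthonormal basis, with an unspecified exponent.

\begin{theorem}[Invertibility]\label{thm:inv}
For every $K\ge1$ there is $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$ and $n\ge n_0(K,\eps)$. If $W$ is $K$-isotropic in $\R^{n\times n}$, then
$$ \Prob\Bigl(\min_{|v|=1}|Wv|\le e^{-5\eps n}\Bigr)\le e^{-\eps n}. $$
\end{theorem}

\section{Proof of Theorems \ref{thm:basis}--\ref{thm:schreier} and the corollaries from Section \ref{sec:results}}\label{sec:cor}

In this section we assume Theorem \ref{thm:main}. Theorem \ref{thm:basis} follows by taking $\eps=\eps_0$ and enlarging $C$ to cover small $n$.

\begin{proof}[Proof of Corollary \ref{cor:simple}]
Every unit eigenvector satisfies $|b\cdot v|\ge d(W,b)$. If two orthogonal eigenvectors have eigenvalues $\lambda$ and $\lambda'$, their span contains a unit vector orthogonal to $b$. Hence $d(W,b)\le|\lambda-\lambda'|$.
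\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wigner}]
Rescaling $W$ and adding a multiple of $I$ do not change its eigenvectors. So assume $\Var\xi=1/2$ and $\E\zeta=0$. Expand $W$ in the matrices $(e_ae_{a'}^\T+e_{a'}e_a^\T)/\sqrt2$ for $a<a'$ and, if $\Var\zeta>0$, the matrices $(\Var\zeta)^{1/2}e_ae_a^\T$. This shows that $W$ is $K$-isotropic, with $K$ depending only on $\xi$ and $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Gnp}]
As observed in \cite{OT}, adding a multiple of $bb^\T$ does not change the eigenvectors orthogonal to $b$. Apply Corollary \ref{cor:wigner} to $A_n-p\1_n\1_n^\T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schreier}]
Let $\pi(P)$ be the restriction of $P\in\Gamma$ to $\1_n^\perp$. By $2$-transitivity, $\pi$ is nontrivial and absolutely irreducible, and $|\Gamma|\ge n(n-1)$. Schur's orthogonality relations give $\sum_P\pi(P)=0$, and they show that
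$$ B_P:=\tfrac12\sqrt{(n-1)/|\Gamma|}\,\bigl(\pi(P)+\pi(P)^\T\bigr),\qquad P\in\Gamma, $$
is a Parseval frame of $\Sym_{n-1}$. So the restriction of $2|S|-\mathcal L$ to $\1_n^\perp$ equals $2\sqrt{p(1-p)|\Gamma|/(n-1)}\,W$, where $W$ is $K(p)$-isotropic.

By \eqref{eq:norm} and Hoeffding's inequality, this restriction has norm at most $C\sqrt{|\Gamma|}<2|S|$ with probability $1-Ce^{-cn}$. Then each eigenvector of $\mathcal L$ is a multiple of $\1_n$ or an eigenvector of $W$. We have $b\cdot\1_n\neq0$, and Theorem \ref{thm:main} applies to the normalized projection of $b$ onto $\1_n^\perp$.
\end{proof}

\section{Reduction to a small ball probability}\label{sec:reduction}

We prove Theorems \ref{thm:main} and \ref{thm:inv} together, using these conventions.
\begin{itemize}
\item In case (S), let $Y=b^\perp$, $B_0=I/\sqrt n$, and $\omega(x)=1$. A real number $\lambda$ is \emph{admissible} if $|\lambda|\le2C_0\sqrt n$.
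\item In case (N), let $Y=\R^n$, $B_0=0$, and $\omega(x)=\min(1,1/|x|)$. Only $\lambda=0$ is admissible.
\end{itemize}
The bounds \eqref{eq:frame} and \eqref{eq:sums} remain true with $B_0$ included. Let $\xi_0$ be a standard Gaussian variable independent of $W$; adding $\xi_0B_0$ will serve to integrate over the eigenvalue. Let $\mu$ be the uniform probability measure on the unit sphere of $Y$. All gradients and Laplacians are taken in $Y$.

Let $G$ be a standard Gaussian element of $\M$, and put $\varphi_\lambda(x):=\E e^{-|(G-\lambda)x|^2/2}$. With $r=|x|$, we have $\varphi_0(x)=(1+r^2)^{-n/2}$ in case (N), while in case (S)
\begin{equation}\label{eq:phi}
\varphi_\lambda(x)=(1+r^2/2)^{-(n-1)/2}(1+r^2)^{-1/2}\exp\Bigl(-\frac{\lambda^2r^2}{2(1+r^2)}\Bigr).
\end{equation}

\begin{theorem}[Small ball probabilities]\label{thm:small}
For $0<\eps\le\eps_0(K)$ and large $n$, there is a deterministic $C^1$ function $F:Y\setminus\{0\}\to[0,\infty)$ with the following properties.
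\begin{enumerate}[(a)]
\item If $F(x)\le\eps n+1$ and $\lambda$ is admissible, then
$$ \E e^{-|(W+\xi_0B_0-\lambda)x|^2/2}\le Ce^{F(x)}\varphi_\lambda(x). $$
\item $\mu\{v:F(rv)\ge\eps n\}\le e^{-3\eps n}$ for all $0<r\le e^{5\eps n}$.
\item $|\nabla F(x)|\le Cn(1+1/|x|)$ and $|x\cdot\nabla F(x)|\le n$.
\item Fix $A\geq 1$. If $x$ is a centered Gaussian vector in $Y$ with covariance between $I/(An)$ and $AI/n$, then $\Prob(F(x)\ge\eps n)=o(1)$, uniformly in the covariance.
\end{enumerate}
\end{theorem}

The point of (b) is that the vectors with $F\approx\eps n$ are rare enough to pay for the factor $e^F$ in (a).

\subsection{A volume estimate}
For a matrix $M$ and a parameter $R_0\geq 1$, define
$$ V(M):=\int_Y\exp\Bigl(-\frac{|Mx|^2}2-\frac{n|x|^2}{2R_0^2}\Bigr)dx,\qquad \mathcal I_\lambda:=\int_Y\omega\varphi_\lambda\,dx. $$

\begin{lemma}\label{lemma:volume}
There is $R_0=R_0(K,\eps)$ such that, for admissible $\lambda$,
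\begin{enumerate}[(i)]
\item $\int_{|x|\ge r}\omega\varphi_\lambda\le e^{\eps n/4}\mathcal I_\lambda/r$ for all $r\ge R_0$;
\item $\log V$ is $CR_0$-Lipschitz for the norm $\|\cdot\|_2$;
\item $\Prob\bigl(V(W-\lambda)<e^{-\eps n/4}\mathcal I_\lambda\bigr)\le e^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\ge1$, the radial density of $\omega\varphi_\lambda\,dx$ is $c_{n,\lambda}r^{-2}e^{O(n/r^2)}$, by the formulas for $\varphi_\lambda$. Compare a tail integral with the integral over $\sqrt{R_0}\le r\le2\sqrt{R_0}$. For large $R_0$ this gives (i), and also
\begin{equation}\label{eq:IG}
\mathcal I_\lambda\le3e^{Cn/R_0}\int_{|x|\le2\sqrt{R_0}}\varphi_\lambda\,dx\le e^{\eps n/8}\,\E V(G-\lambda).
\end{equation}

Put $\zeta=R_0/\sqrt n$, and let $\widetilde M$ be the symmetric dilation of $M|_Y$. Then $\log V(M)$ is a constant minus $\frac12\log\det(I+\mathrm i\zeta\widetilde M)$. Since $\|(I+\mathrm i\zeta\widetilde M)^{-1}\|\le1$, the derivatives of $f(M):=\log V(M-\lambda)$ in a direction $B$ satisfy
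$$ |\partial_Bf|\le CR_0\|B\|_2,\qquad |\partial_B^jf|\le C(\zeta\|B\|_2)^j\quad(j=2,3). $$
This proves (ii). In the rest of the proof, constants may depend on $R_0$.

Replacing the $\xi_i$ by standard Gaussians one at a time (Lindeberg's method) changes $\E f(W)$ by at most $C\zeta^3\sum_i\|B_i\|_2^3\le C\sqrt n$. By \eqref{eq:iso}, the resulting Gaussian matrix can be coupled with $G$ so that they differ only on the diagonal, by expected norm at most $C\sqrt n$. With (ii) and Gaussian concentration, we get
$$ \log\E V(G-\lambda)\le\E f(G)+C\le\E f(W)+C\sqrt n. $$
Changing one $\xi_i$ changes $f(W)$ by at most $C|\partial_{B_i}f(W)|+C\zeta^2\|B_i\|_2^2$. The squares of these bounds sum to at most $C$. By \cite[Theorem 6.7]{BLM}, if the squared one-coordinate oscillations of a function of independent variables always sum to at most $v_0$, then it deviates from its mean by $y$ in a given direction with probability at most $e^{-y^2/2v_0}$. Take $y=\eps n/10$ and use \eqref{eq:IG} to obtain (iii).
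\end{proof}

\subsection{The reduction}
The following is a first moment argument of Kac--Rice type.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:inv}, assuming Theorem \ref{thm:small}]
Constants here may depend on $\eps$. Put $R=e^{4\eps n}$ and
$$ \mathcal S:=\{x:\eps n\le F(x)\le\eps n+1,\ |x|\le3R\}\cup\{x:F(x)\le\eps n+1,\ |x|\ge R/2\}. $$
For admissible $\lambda$, define the random function
$$ \varrho_\lambda(x):=\omega(x)\,\E_{\xi_0}e^{-|(W+\xi_0B_0-\lambda)x|^2/2}. $$
Since $\omega\varphi_\lambda$ is radial, (a), (b), and Lemma \ref{lemma:volume}(i) give
\begin{equation}\label{eq:first}
\E\int_{\mathcal S}\varrho_\lambda\le Ce^{\eps n}\bigl(e^{-3\eps n}+e^{\eps n/4}/R\bigr)\mathcal I_\lambda\le Ce^{-2\eps n}\mathcal I_\lambda .
\end{equation}

Suppose that the event in the theorem occurs and $\|W\|\le C_0\sqrt n$. Then there are a unit vector $v_*\in Y$ and a real $\lambda_*$ such that $M:=W-\lambda_*$ satisfies $|Mv_*|\le1/R$. In case (N) we take $\lambda_*=0$. In case (S) we project the minimizing vector onto $Y$ and normalize it, which costs a factor $C\sqrt n$. Choose an admissible $\lambda\in n^{-1/2}\mathbb Z$ with $|\lambda-\lambda_*|\le n^{-1/2}$. We claim that
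\begin{equation}\label{eq:claim}
\int_{\mathcal S}\varrho_\lambda\ge e^{-C\sqrt n}V(M).
\end{equation}
By Lemma \ref{lemma:volume}(ii), $V(M)\ge cV(W-\lambda)$. So, outside the event in Lemma \ref{lemma:volume}(iii), the claim gives $\int_{\mathcal S}\varrho_\lambda\ge e^{-\eps n/2}\mathcal I_\lambda$. By \eqref{eq:first}, this has probability at most $Ce^{-3\eps n/2}$ for each $\lambda$. A union bound over the $O(n)$ choices of $\lambda$, together with \eqref{eq:norm}, then finishes the proof.

We now prove \eqref{eq:claim}. The normalized integrand of $V(M)$ is a Gaussian density with covariance between $cI/n$ and $R_0^2I/n$. Under it, $|Mx|^2$ has mean at most $n$. By (d), it gives mass at least $1/2$ to
$$ \Omega:=\{x\in Y:|x|\le2R_0,\ |Mx|\le2\sqrt n,\ \dist(x,\R v_*)\ge c,\ F(x)\le\eps n\}. $$
Let $\Omega'$ be the orthogonal projection of $\Omega$ onto $Y\cap v_*^\perp$. The fibers have length at most $4R_0$, and projecting changes $|Mx|$ by at most $1$. Hence
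\begin{equation}\label{eq:proj}
\int_{\Omega'}e^{-|Mx'|^2/2}dx'\ge e^{-C\sqrt n}V(M).
\end{equation}

Fix $x'\in\Omega'$ and consider the line $x(\alpha)=x'+\alpha v_*$. For $|\alpha|\le2R$,
\begin{equation}\label{eq:line}
\varrho_\lambda(x(\alpha))\ge\frac{e^{-C\sqrt n}}{1+|\alpha|}\,e^{-|Mx'|^2/2}.
\end{equation}
Indeed, $|Mx(\alpha)|\le|Mx'|+2$, which settles case (N). In case (S), with probability at least $c/(1+|\alpha|)$, the variable $\xi_0$ is within $1/(1+|\alpha|)$ of $\sqrt n(\lambda-\lambda_*)$. Then $(W+\xi_0B_0-\lambda)x(\alpha)$ is within distance $C$ of $Mx(\alpha)$.

By (c) and the identity $\alpha v_*=x(\alpha)-x'$, we have $|\frac d{d\alpha}F(x(\alpha))|\le Cn/(1+|\alpha|)$. Also $F(x(\alpha_0))\le\eps n$ for some $|\alpha_0|\le2R_0$. If $F(x(\alpha_1))=\eps n+\frac12$ for some $\alpha_1\in[\alpha_0,R]$, then $x(\alpha)\in\mathcal S$ whenever $|\alpha-\alpha_1|\le n^{-2}(1+|\alpha_1|)$. Otherwise $x(\alpha)\in\mathcal S$ for all $\alpha\in[R/2,R]$. In both cases
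$$ \int_{-2R}^{2R}\frac{\1\{x(\alpha)\in\mathcal S\}}{1+|\alpha|}\,d\alpha\ge n^{-2}. $$
Combining this with \eqref{eq:line} and \eqref{eq:proj} proves \eqref{eq:claim}.
\end{proof}

\subsection{Outline of the argument}
It remains to prove Theorem \ref{thm:small}. The function $F$ will have two parts. The first, $\psi$, is large when a few of the $\xi_i$ have a disproportionate influence on $Wx$. It is handled by isoperimetry in Section \ref{sec:flat}. The second, $g$, measures additive structure and is defined in Section \ref{sec:poisson} through a Poisson model with intensity $t$. In Section \ref{sec:drift} we follow $g$ while $x$ expands and diffuses. The growth of $g$ caused by expansion is offset by diffusion, up to an error that is paid for by increasing $t$ at speed $O(1/n)$. This can be continued until $\log|x|$ is proportional to $n$.

\section{Most vectors are flat}\label{sec:flat}

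Let $\chi(y)=|y|^3/(1+|y|)$. This $C^1$ function is comparable to $\min(|y|^3,y^2)$. It satisfies $|\chi'(y)|\le3|y|$ and $\chi(y+y')\le C(\chi(y)+\chi(y'))$. Define
$$ \psi(x):=\sum_{i=0}^N|B_ix|^3+n\sum_{a=1}^nx_a^4+\sum_{i=1}^N\chi\bigl(\sqrt n\,x^\T B_ix\bigr), $$
where the last sum is omitted in case (N). For a unit vector $v$, we have $\sum_i|B_iv|^4\le C\ps\!i(v)$ and $\|v\|_\infty^4\le\psi(v)/n$.

\begin{lemma}\label{lemma:flat}
The function $\psi$ has the following properties.
\begin{enumerate}[(i)]
\item $|\nabla\psi|\le Cn$ on the unit ball.
\item If $x$ is a centered Gaussian vector with covariance at most $AI/n$, then $\E\psi(x)\le C(K,A)\sqrt n$.
\item For $0<\delta<1$, we have $\mu\{\psi>C(\delta^3n+\sqrt n)\}\le Ce^{-c\delta^2n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:frame} and \eqref{eq:sums}. For (ii), Gaussian moment bounds give $\E|B_ix|^3\le Cn^{-3/2}\|B_i\|_2^3$ and $\E x_a^4\le Cn^{-2}$. Write $\sqrt n\,x^\T B_ix$ as its mean $\sqrt n\langle B_i,\Cov x\rangle$ plus a centered part. The squares of the means sum to at most $C$. The centered part has third absolute moment at most $Cn^{-3/2}\|B_i\|_2^3$. Summing proves (ii).

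For (iii), it suffices to show that $\mu$-measure at least $1/2$ of the vectors $u$ satisfy $\psi(u)\le C\sqrt n$ and, in case (S),
\begin{equation}\label{eq:cross}
\sum_i\chi\bigl(\sqrt n\,z^\T B_iu\bigr)\le C(|z|^3n+\sqrt n)\qquad\text{for all }|z|\le1 .
\end{equation}
Indeed, $\psi(z)\le C|z|^3n$ for $|z|\le1$. So these properties give $\psi(u+z)\le C(|z|^3n+\sqrt n)$, and L\'evy's isoperimetric inequality implies (iii). Up to constants we may take $u$ Gaussian in $Y$ with covariance $I/n$, and restrict to $\frac12\le|u|\le2$. The bound on $\psi(u)$ holds with probability $3/4$, by (ii). We show that \eqref{eq:cross} holds with probability $1-o(1)$.

Put $\ell=\log n$. At most $Cn^3$ indices have $\|B_i\|_2>n^{-1/2}$. For each of them write $B_i=B_i'+B_i''$, where $B_i'$ is the part of the spectral decomposition with eigenvalues of modulus at least $1/\ell$. It has rank at most $C\ell^2$. Let $\mathcal E$ be the set of all unit eigenvectors used in these $B_i'$, so $|\mathcal E|\le n^4$. By Gaussian concentration, with probability $1-o(1)$,
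$$ |e\cdot u|\le\ell/\sqrt n\ \text{ for all }e\in\mathcal E,\qquad |B_i''u|\le C/\sqrt n\ \text{ for all these }i. $$

Let $|z|\le1$. As long as some $e\in\pm\mathcal E$ has inner product greater than $\ell^{-3}$ with the current vector, subtract $\ell^{-3}e$. Each step reduces the squared norm by at least $\ell^{-6}$. We obtain $z=z_0+z'$, where $|z'|\le1$ and $|z'\cdot e|\le\ell^{-3}$ for all $e\in\mathcal E$. The vector $z_0$ belongs to a deterministic set of $\exp(O(\ell^7))$ vectors of norm at most $2$.

Let $\mathcal K=\{y\in\R^N:|y|\le C,\ \sum_iy_i^4\le C/n\}$, with $C$ large. The bounds above give $|z'^\T B_iu|\le C/\sqrt n$ for every $i$, so $(z'^\T B_iu)_i\in\mathcal K$. For fixed $z_0$,
$$ \E\sum_i(z_0^\T B_iu)^4\le3n^{-2}\sum_i|B_iz_0|^4\le C/n. $$
Thus $(z_0^\T B_iu)_i\in\mathcal K$ with probability at least $1/2$. Its distance from $\mathcal K$ is a $C$-Lipschitz function of $u$, so it is at most $n^{-1/4}$ with probability $1-e^{-c\sqrt n}$. This survives a union bound over $z_0$. Finally, $\sum_i|y_i|^3\le C/\sqrt n$ on $\mathcal K$. Applying these facts to $z/|z|$ and using $\chi(y)\le\min(|y|^3,y^2)$ gives \eqref{eq:cross}.
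\end{proof}

\section{Small ball probabilities via a Poisson model}\label{sec:poisson}

From now on, sums over $i$ run from $0$ to $N$. Put $h_0(\theta)=\theta^2/2$. For $i\ge1$, let $\xi_i'$ be an independent copy of $\xi_i$ and put
$$ h_i(\theta):=\tfrac12\E\bigl[1-\cos\bigl(\theta(\xi_i-\xi_i')\bigr)\bigr]=\tfrac12\bigl(1-|\E e^{\mathrm i\theta\xi_i}|^2\bigr)\le\tfrac12 . $$
For all $i\geq 0$,
\begin{equation}\label{eq:h}
0\le h_i(\theta)\le\theta^2/2,\qquad|h_i''|\le1,\qquad1-h_i''\le4K^2h_i,\qquad(h_i')^2\le2h_i .
\end{equation}
The last bound follows from Cauchy--Schwarz and $\sin^2\le2(1-\cos)$.

Given $t_i\in(0,1]$, let $\eta=(\eta_0,\dots,\eta_N)$ have independent coordinates with characteristic functions $e^{-t_ih_i}$. So $\eta_0$ is Gaussian, the other $\eta_i$ are symmetric compound Poisson variables, and $\Cov\eta=T:=\diag(t_i)$.

\subsection{Two inequalities}
Let $L$ be a linear map from $\R^{N+1}$ to a Euclidean space. Let $\mathbf w$ be a standard Gaussian vector in that space, and put $\theta=L^\T\mathbf w$. Then
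$$ Z:=\E e^{-|L\eta|^2/2}=\E e^{-\sum_it_ih_i(\theta_i)} . $$
If $\eta$ were Gaussian, this would equal $Z^0:=(\det J)^{-1/2}$, where $J=I+LTL^\T$.

\begin{definition}[Excess]
The \emph{excess} is $g:=\log(Z/Z^0)$. By \eqref{eq:h}, $g\ge0$.
\end{definition}

The \emph{tilted law} $\langle\cdot\rangle$ is the law of $\eta$ reweighted by $Z^{-1}e^{-|L\eta|^2/2}$. The \emph{dual law} $\langle\cdot\rangle_*$ is the law of $\mathbf w$ reweighted by $Z^{-1}e^{-\sum t_ih_i(\theta_i)}$. Both are centered. In the Gaussian analogue, the dual covariance of $\mathbf w$ is $J^{-1}$, and that of $\theta$ is $Q:=L^\T J^{-1}L$. Put
$$ \sigma_i^2:=Q_{ii},\quad \Sigma:=\langle\eta\eta^\T\rangle,\quad\Sigma^0:=(T^{-1}+L^\T L)^{-1}=T-TQT,\quad D:=\Sigma^0-\Sigma . $$
Let $\kappa$ be the linear functional on quartic forms that sends $\eta_i\eta_j\eta_k\eta_l$ to the joint cumulant of these four variables under the tilted law.

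\begin{lemma}[Positivity of the fourth cumulant]\label{lemma:cumulant}
For every real quadratic form $q$, we have $\kappa(q^2)\ge0$. Moreover $D\succeq0$.
\end{lemma}

\begin{proof}
Let $\eta,\eta'$ be independent copies, and put $\eta_\pm=\eta\pm\eta'$. Before tilting, condition on the absolute values of the jumps of the two copies taken together. Each jump then has a uniform sign, and an independent uniform label that records its copy. So its signs in $\eta_+$ and $\eta_-$ are independent. The Gaussian coordinates of $\eta_+$ and $\eta_-$ are also independent and identically distributed. Thus the law of $(\eta_+,\eta_-)$ is a mixture of laws of iid pairs.

Tilting both copies multiplies this law by $e^{-|L\eta_+|^2/4}e^{-|L\eta_-|^2/4}$, so it remains such a mixture. Hence $\Cov(q(\eta_+),q(\eta_-))\ge0$. Since $\eta_+$ and $\eta_-$ are centered and uncorrelated, this covariance equals $2\kappa(q^2)$.

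For the second claim, let $\Sigma_r$ and $\kappa_r$ correspond to the map $\sqrt rL$. For a vector $y$,
$$ \frac d{dr}\,y^\T\Sigma_ry=-|L\Sigma_ry|^2-\tfrac12\kappa_r\bigl((y\cdot\eta)^2|L\eta|^2\bigr)\le-|L\Sigma_ry|^2 . $$
Thus $\frac d{dr}\Sigma_r^{-1}\succeq L^\T L$. Integrating over $[0,1]$ gives $\Sigma^{-1}\succeq(\Sigma^0)^{-1}$.
\end{proof}

Put $m_i:=\langle h_i(\theta_i)\rangle_*$, $\Lambda_i:=\langle h_i''(\theta_i)\rangle_*$, and $\Lambda=\diag(\Lambda_i)$. By \eqref{eq:h}, we have $|\Lambda_i|\le1$ and $1-\Lambda_i\le Cm_i$.

\begin{lemma}[Dual formulas]\label{lemma:dual}
We have $\langle\mathbf w\mathbf w^\T\rangle_*=I-L\Sigma L^\T$, and
\begin{equation}\label{eq:Sigma}
\Sigma=T\Lambda-T(\Lambda Q\Lambda+U)T,
\end{equation}
where $U\succeq0$ and $\Lambda_i^2\sigma_i^2+U_{ii}=\langle h_i'(\theta_i)^2\rangle_*\le2m_i$. Moreover,
\begin{equation}\label{eq:dt}
\partial g/\partial t_i=\sigma_i^2/2-m_i\le C\sigma_i^4 .
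\end{equation}
\end{lemma}

\begin{proof}
The first identity follows from $yy^\T e^{-|y|^2/2}=\E(I-\mathbf w\mathbf w^\T)e^{\mathrm i\mathbf w\cdot y}$. Differentiating the characteristic function of $\eta$ twice gives $\Sigma=T\Lambda-T\langle ff^\T\rangle_*T$, where $f_i=h_i'(\theta_i)$.

Write the dual density as $e^{-\mathcal V}$. Integration by parts gives
$$ \langle\nabla\mathcal V\,\nabla\mathcal V^\T\rangle_*=\langle\nabla^2\mathcal V\rangle_*\preceq J,\qquad\langle\nabla\mathcal V\,f^\T\rangle_*=L\Lambda . $$
The second moment matrix of $f-\Lambda L^\T J^{-1}\nabla\mathcal V$ is positive semidefinite. Expanding it shows that $U:=\langle ff^\T\rangle_*-\Lambda Q\Lambda\succeq0$.

The equality in \eqref{eq:dt} is direct differentiation. Finally $2m_i\ge\Lambda_i^2\sigma_i^2\ge(1-Cm_i)\sigma_i^2$, so $m_i\ge\sigma_i^2/(2+C\sigma_i^2)\ge\sigma_i^2/2-C\sigma_i^4$.
\end{proof}

\subsection{The excess of a vector}
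Put $X=\sum_i\eta_iB_i$. For $x\in Y$ and $0\le s\le s_1:=n^{-2/3}$, take
$$ L\eta=(Xx,\sqrt sX)\in\R^n\oplus\M . $$
The parameter $s$ will be used in Section \ref{sec:drift} to absorb a fourth cumulant. Writing $\mathbf w=(w,\Xi)$, we have $\theta_i=w^\T B_ix+\sqrt s\langle\Xi,B_i\rangle$. When all $t_i$ equal $t$, we denote the excess by $g(x,t,s)$. For $x\ne0$ we always put $v=x/|x|$.

Let $L_u\eta=Xu$. For an operator $A$ on $\R^{N+1}$, write $A_{uu'}=L_uAL_{u'}^\T$. By the preceding lemmas, $D,\Sigma,\Sigma^0$ and $D_{xx},\Sigma_{xx},\Sigma^0_{xx}$ all lie between $0$ and $I$. Differentiation gives $\partial_ug=\tr D_{xu}$. Since $D\succeq0$, we get, for unit $u\in Y$,
\begin{equation}\label{eq:k}
k:=x\cdot\nabla g=\tr D_{xx}\in[0,n],\qquad(\partial_ug)^2\le k\tr D_{uu}\le Cnk,\qquad\partial_sg\ge0 .
\end{equation}
Since $J\succeq I$, we have $\sigma_i^2\le|B_ix|^2+s\|B_i\|_2^2$. Integrating \eqref{eq:dt} from $t=0$ gives
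\begin{equation}\label{eq:gcrude}
g(x,t,s)\le C\sum_i|B_ix|^4+Cs^2n^2 .
\end{equation}

Now suppose that $\|v\|_\infty\le1/2$ and that all $t_i\ge1/8$. By \eqref{eq:frame},
$$ \mathbf w^\T J\mathbf w\ge|w|^2+\|\Xi\|_2^2+\tfrac1{16}\sum_i(w^\T B_ix)^2-Cs\|\Xi\|_2^2\ge(1+c|x|^2)|w|^2 . $$
The matrix $I-\Sigma_{xx}^0$ is the $w$-block of $J^{-1}$, and the $\Xi$-block is at most $I$. Therefore
\begin{equation}\label{eq:gauss}
I-\Sigma_{xx}^0\preceq\frac{CI}{1+|x|^2},\qquad\sigma_i^2\le C\bigl(|B_iv|^2+s\|B_i\|_2^2\bigr).
\end{equation}

\begin{lemma}[Small ball probabilities via the excess]\label{lemma:majorant}
There is $C_1=C_1(K)\ge1$ such that, if $\|v\|_\infty\le1/2$ and $\lambda$ is admissible, then
$$ \E e^{-|(W+\xi_0B_0-\lambda)x|^2/2}\le C\varphi_\lambda(x)\exp\bigl(g(x,\tfrac12,0)+C_1\psi(v)\bigr). $$
\end{lemma}

\begin{proof}
For real $\beta$, put $t(\beta)=\max(\frac12,1-4K|\beta|)$. We first note that
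\begin{equation}\label{eq:mgf}
|\E e^{(\beta+\mathrm i\theta)\xi_i}|\le\exp\bigl(\beta^2/2+C\chi(\beta)-t(\beta)h_i(\theta)\bigr).
\end{equation}
This is clear for $i=0$. For $i\ge1$, boundedness gives $\log\E e^{\beta\xi_i}\le\beta^2/2+C\chi(\beta)$. If $|\beta|\ge1/(8K)$, the term $h_i\le1/2$ is absorbed by $C\chi(\beta)$. Otherwise, use that the exponentially tilted law of $\xi_i$ has density at least $e^{-2K|\beta|}$ with respect to the original law. Its characteristic function $\phi$ then satisfies $1-|\phi|^2\ge2e^{-4K|\beta|}h_i$, which implies \eqref{eq:mgf}.

Let $y=(W+\xi_0B_0-\lambda)x$ and $w_0=\lambda x/(1+|x|^2)$. Put $\beta_i=w_0^\T B_ix$ and $t_i=t(\beta_i)$, and take $s=0$. Since
$$ e^{-|y|^2/2}=e^{|w_0|^2/2+w_0\cdot y}\,\E_we^{\mathrm iw\cdot(y+w_0)}, $$
the bound \eqref{eq:mgf} gives
$$ \E e^{-|y|^2/2}\le Z\exp\Bigl(\tfrac12|w_0|^2-\lambda w_0\cdot x+\tfrac12\sum_i\beta_i^2+C\sum_i\chi(\beta_i)\Bigr). $$
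By \eqref{eq:iso}, $\sum_i\beta_i^2\le|w_0|^2|x|^2+C\psi(v)+C$. Also $\sum_i\chi(\beta_i)\le C\psi(v)+C$. So the exponent is at most $-\lambda^2|x|^2/(2(1+|x|^2))+C\psi(v)+C$.

It remains to bound $Z=Z^0e^g$. Increase the parameters from $1/2$ to $t_i$. By \eqref{eq:dt} and \eqref{eq:gauss}, $g\le g(x,\frac12,0)+C\psi(v)$. Next let $J_G=I+\Cov(Gx)$, so that $\varphi_0(x)=(\det J_G)^{-1/2}$. By \eqref{eq:frame},
$$ J_G-J\preceq\diag(x_a^2)+\sum_i(1-t_i)B_ixx^\T B_i^\T . $$
Concavity of $\log\det$ and the bound $J\succeq c(1+|x|^2)I$ give
$$ \log\frac{Z^0}{\varphi_0(x)}\le\tfrac12\tr\bigl(J^{-1}(J_G-J)\bigr)\le C+C\sum_i\min(|\beta_i|,1)|B_iv|^2 . $$
Each term of the sum is at most $2\chi(\beta_i)+|B_iv|^3$. The lemma now follows from \eqref{eq:phi}.
\end{proof}

\section{Most vectors have small excess}\label{sec:drift}

In this section all $t_i$ equal some $t\in[\frac18,\frac12]$, and $s\in[0,s_1]$. Define
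$$ H:=\sum_i\bigl(|m_i-\sigma_i^2/2|+\sigma_i^4\bigr),\qquad k':=n-\langle|Xx|^2\rangle=k+\tr(I-\Sigma^0_{xx})\in[0,n]. $$

\subsection{A differential inequality}

\begin{lemma}\label{lemma:drift}
Fix $0<\delta\le1/16$. If $\psi(v)\le\delta n$, then, with constants independent of $\delta$,
\begin{align}
H&\le-\partial_tg+C\delta n,\label{eq:H}\\
|\nabla g|^2&\le Ck\sqrt{n\min(H,n)},\label{eq:grad}\\
\Delta g&\le-cnk+2\partial_sk'+CH+C\sqrt n+Cn^{4/3}\1\{|x|<n\}.\label{eq:lap}
\end{align}
For every $x\in Y$, we have $\partial_tg\le Cn^2$ and $\Delta g\le2\partial_sk'+Cn^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: bounds valid for every $x$.} We have $Q\preceq I/t$, and $Q$ has rank at most $n^2$. So $\partial_tg\le\frac12\tr Q\le Cn^2$.

Let $u$ run over an orthonormal basis of $Y$. Then $\sum_uL_u^\T L_u\preceq CI$, and
$$ \partial_u^2\log Z=-\tr\Sigma_{uu}+\tr(\Sigma_{xx}\Sigma_{uu})+\tr(\Sigma_{xu}^2)+\kappa\bigl((Xx\cdot Xu)^2\bigr). $$
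Subtracting the Gaussian version of this identity gives $\Delta g=S_1-S_2+S_3+S_4$, where
\begin{align*}
S_1&=\sum_u\tr\bigl((I-\Sigma^0_{xx})D_{uu}\bigr),&S_2&=\sum_u\tr(D_{xx}\Sigma_{uu}),\\
S_3&=-\sum_u\tr\bigl(D_{xu}(\Sigma_{xu}+\Sigma^0_{xu})\bigr),&S_4&=\sum_u\kappa\bigl((Xx\cdot Xu)^2\bigr).
\end{align*}
Clearly $S_1\le Cn^2$ and $S_2\ge0$. If $0\preceq A\preceq I$, then $\sum_u\|A_{xu}\|_2^2\le C\tr A_{xx}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:S3}
|S_3|\le C\sqrt{kn}\le C\sqrt n\,(k+1).
\end{equation}
By Lagrange's identity, $|Xx|^2\|X\|_2^2-\sum_u(Xx\cdot Xu)^2$ is a sum of squares of quadratic forms in $\eta$. Lemma \ref{lemma:cumulant} therefore gives
\begin{equation}\label{eq:S4}
S_4\le\kappa\bigl(|Xx|^2\|X\|_2^2\bigr)\le\Cov\bigl(|Xx|^2,\|X\|_2^2\bigr)=2\partial_sk' .
\end{equation}
Here the covariance is under the tilted law, and it exceeds the cumulant by a sum of squares. This proves the last assertion of the lemma.

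\emph{Step 2: proof of \eqref{eq:H}.} From now on assume $\psi(v)\le\delta n$. Then \eqref{eq:gauss} holds, and so
$$ \sum_i\sigma_i^4\le C\delta n,\qquad\sum_i\sigma_i^2\le Cn^{4/3}. $$
By \eqref{eq:dt}, $|m_i-\sigma_i^2/2|\le m_i-\sigma_i^2/2+C\sigma_i^4$. Summing gives \eqref{eq:H}.

All the $\sigma_i$ and $m_i$ are at most $C$. For $m_0$ this follows from
\begin{equation}\label{eq:theta0}
0\le\langle\eta_0^2\rangle=t-t^2\langle\theta_0^2\rangle_* .
\end{equation}
Hence $\sum_im_i^2\le CH$. Also $U_{ii}\le2m_i-\sigma_i^2+Cm_i\sigma_i^2$. Thus
\begin{equation}\label{eq:errors}
\sum_i(1-\Lambda_i)^2+\|(I-\Lambda)Q^{1/2}\|_2^2+\tr U\le CH .
\end{equation}

\emph{Step 3: proof of \eqref{eq:grad}.} By \eqref{eq:Sigma},
$$ D=t(I-\Lambda)+t^2(\Lambda Q\Lambda-Q)+t^2U. $$
For a unit vector $u$, we bound the three contributions to $\tr D_{uu}$ using \eqref{eq:errors}. The first is at most $\sum_i(1-\Lambda_i)|B_iu|^2\le C\sqrt{nH}$. Since $\|L_u\|\le C$ and $\|L_u\|_2\le C\sqrt n$, the second is at most
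$$ \|L_u(I-\Lambda)Q^{1/2}\|_2\bigl(\|L_u\Lambda Q^{1/2}\|_2+\|L_uQ^{1/2}\|_2\bigr)\le C\sqrt{nH}. $$
The third is at most $CH$. Since also $\tr D_{uu}\le Cn$, the bound \eqref{eq:grad} follows from \eqref{eq:k}.

\emph{Step 4: proof of \eqref{eq:lap}.} By Lemma \ref{lemma:dual}, $\tr D\le\tr(tI-\Sigma)\le C\sum_im_i\le C(H+n^{4/3})$. So \eqref{eq:gauss} gives
\begin{equation}\label{eq:S1}
S_1\le C(H+n^{4/3})/(1+|x|^2).
\end{equation}

The negative term in \eqref{eq:lap} comes from $S_2=\tr(P\Sigma)$, where $P:=\sum_uL_u^\T D_{xx}L_u$. We have $0\preceq P\preceq CI$. For any unit vector $z$, \eqref{eq:frame} gives $\sum_u\sum_i(z^\T B_iu)^2\ge(n-1)/2-1$. Applying this to the eigenvectors of $D_{xx}$ shows that
$$ \tr P\ge nk/3 . $$
Now use \eqref{eq:Sigma} and \eqref{eq:errors}, together with
$$ \Lambda_i\ge\tfrac34-(1-\Lambda_i)^2,\qquad\Lambda Q\Lambda\preceq2Q+2(I-\Lambda)Q(I-\Lambda). $$
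We obtain
\begin{equation}\label{eq:S2}
S_2\ge\tfrac34t\tr P-2\tr(PQ)-CH .
\end{equation}

The quantity $\tr(PQ)$ is the mean of $\theta^\T P\theta$ when $(w,\Xi)$ has covariance $J^{-1}$. Split $\theta=\theta'+\theta''$, where $\theta_i'=w^\T B_ix$. The covariance of $\theta''$ is at most $CsI$, so $\theta''^\T P\theta''$ has mean at most $Cs\tr P$. By \eqref{eq:iso}, and since $B_0$ is diagonal, the squared distance from $\sum_i\theta_i'B_i$ to $w\odot x$ is at most $C\sum_aw_a^2x_a^2$. Hence
$$ \theta'^\T P\theta'\le C\Bigl(\sum_aw_a^2x_a^2+|x|^2\,w^\T D_{xx}w+|w|^2\,x^\T D_{xx}x\Bigr), $$
where the last term occurs only in case (S). By \eqref{eq:gauss}, the three terms have means at most $C$, $Ck$, and $Cn\,v^\T D_{xx}v$.

In case (S), the last of these is controlled by the Gaussian coordinate $\eta_0$. We have $w\cdot x=\sqrt n(\theta_0-\sqrt s\langle\Xi,B_0\rangle)$ and $\langle\mathbf w\mathbf w^\T\rangle_*\preceq I$. So \eqref{eq:theta0} gives $\langle(w\cdot x)^2\rangle_*\le Cn$. Since $D_{xx}\preceq I-\Sigma_{xx}=\langle ww^\T\rangle_*$, we get $v^\T D_{xx}v\le\min(1,Cn/|x|^2)$. In both cases, then,
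$$ \tr(PQ)\le Cs\tr P+C(k+1)+Cn\1\{|x|<n\}. $$
Substitute this in \eqref{eq:S2}, and add \eqref{eq:S3}, \eqref{eq:S4}, and \eqref{eq:S1}. This proves \eqref{eq:lap}.
\end{proof}

\subsection{Integrating the inequality}
Let $\nu(s)$ be the probability density on $[0,s_1]$ proportional to $\exp(-n^{3/4}s)$. For $\tau\in[\frac18,\frac14]$, write
$$ \bar f(x,\tau):=4\int_\tau^{\tau+1/4}\int_0^{s_1}f(x,t,s)\,\nu(s)\,ds\,dt . $$

\begin{theorem}[Additive structure is rare]\label{thm:structure}
For $0<\eps\le\eps_0(K)$ and large $n$, there is $\tau\in[\frac18,\frac14]$ such that
$$ \mu\{v:\bar g(rv,\tau)\ge\eps n/2\}\le e^{-4\eps n}\qquad\text{for all }0<r\le e^{5\eps n}. $$
\end{theorem}

\begin{proof}
\emph{Step 1: averaging.} Since $0\le k'\le n$ and $n\nu(s_1)\le1$, integration by parts in $s$ gives
\begin{equation}\label{eq:parts}
\overline{\partial_sk'}\le n^{3/4}\,\overline{k'}+1 .
\end{equation}
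Let $\delta\le1/16$ be a constant to be chosen, and call $x$ \emph{flat} if $\psi(v)\le\delta n$. For flat $x$, \eqref{eq:gauss} gives $k'\le k+Cn/(1+|x|^2)$. By \eqref{eq:lap} and \eqref{eq:parts},
$$ \Delta\bar g\le-c_2n\bar k+C_2\bar H+C\sqrt n+Cn^{7/4}\1\{|x|<n\}, $$
where $c_2\le1$ and $C_2$ depend only on $K$. Put $a=2/c_2$ and
$$ \mathcal A:=\frac an\Delta+x\cdot\nabla+\frac{aC_2}n\partial_\tau . $$
We have $x\cdot\nabla\bar g=\bar k$, and $\partial_\tau\bar g\le-\bar H+C\delta n$ by \eqref{eq:H}. So, for flat $x$,
\begin{equation}\label{eq:A}
\mathcal A\bar g\le-\bar k+C\delta+Cn^{3/4}\1\{|x|<n\}.
\end{equation}

Suppose in addition that $\bar g\le\delta^2n$. Then some $t'\in[\tau,\tau+\delta]$ satisfies $\int g(x,t',s)\nu(s)\,ds\le\delta n$. Bound $\min(H,n)$ by $n$ on $[\tau,t']$, and integrate \eqref{eq:H} over $[t',\tau+\frac14]$, using $g\ge0$. This shows that the average of $\min(H,n)$ is at most $C\delta n$. By \eqref{eq:grad} and Cauchy--Schwarz,
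\begin{equation}\label{eq:gradbar}
|\nabla\bar g|^2\le C\sqrt\delta\,n\bar k .
\end{equation}

\emph{Step 2: an exponential test function.} Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\eps n]$ and to $0$ on $[\eps n+1,\infty)$. Define $\Phi$ by $\Phi(0)=1$ and $\Phi'(y)=10e^{10y}\vartheta(y)$. Then $0\le\Phi'\le10\Phi$ and $\Phi''\le10\Phi'$, so
$$ \mathcal A\Phi(\bar g)\le\Phi'(\bar g)\Bigl(\mathcal A\bar g+\frac{10a}n|\nabla\bar g|^2\Bigr). $$
Fix $\delta=\delta(K)$ small, and require $\eps_0\le\delta^2/2$. Then \eqref{eq:gradbar} holds at each flat $x$ where $\Phi'(\bar g)\neq0$. Together with \eqref{eq:A}, it gives
\begin{equation}\label{eq:super}
\mathcal A\Phi(\bar g)\le\bigl(\tfrac1{10}+Cn^{3/4}\1\{|x|<n\}\bigr)\Phi(\bar g)\qquad\text{for flat }x.
\end{equation}
For arbitrary $x$, the last assertion of Lemma \ref{lemma:drift}, with \eqref{eq:k} and \eqref{eq:parts}, gives
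\begin{equation}\label{eq:crude}
\mathcal A\Phi(\bar g)\le Cne^{10\eps n}.
\end{equation}

\emph{Step 3: the evolution.} Let $0\le\rho\le\rho_1:=5\eps n+1$. Let $x_\rho$ be a centered Gaussian vector in $Y$ with covariance $\frac an(e^{2\rho}-1)I$, and put $\tau_\rho=\frac18+aC_2\rho/n$. For small $\eps_0$ we have $\tau_\rho\le\frac14$. Define
$$ \Psi(\rho):=\E\,\Phi(\bar g(x_\rho,\tau_\rho))\ge1. $$
The heat equation and Gaussian integration by parts give
$$ \Psi'(\rho)=\E\bigl[(\mathcal A\Phi(\bar g))(x_\rho,\tau_\rho)\bigr]\qquad(\rho>0). $$
The derivatives involved have at most polynomial growth in $x$, so differentiation under the expectation is legitimate.

By Lemma \ref{lemma:flat}(iii), $x_\rho$ fails to be flat with probability at most $Ce^{-c_3n}$, where $c_3=c_3(K)>0$. After decreasing $c_3$, the event $|x_\rho|<n$ obeys the same bound when $\rho\ge2\log n$. Require $\eps_0\le c_3/20$. Use \eqref{eq:crude} on these events and \eqref{eq:super} elsewhere. We get
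$$ \Psi'(\rho)\le\bigl(\tfrac18+Cn^{3/4}\1\{\rho<2\log n\}\bigr)\Psi(\rho). $$
By \eqref{eq:gcrude}, $\log\Psi(0)\le Cn^{2/3}$. Hence $\log\Psi(\rho_1)\le\frac58\eps n+o(n)$.

With probability at least $1/2$, we have $|x_{\rho_1}|\ge e^{5\eps n}$. This event is independent of the direction of $x_{\rho_1}$. By \eqref{eq:k}, $\bar g$ is nondecreasing along rays. So, for $\tau=\tau_{\rho_1}$, the measure in the statement is at most $2\Psi(\rho_1)e^{-5\eps n}\le e^{-4\eps n}$.
\end{proof}

\section{Proof of Theorem \ref{thm:small}}\label{sec:final}

With $C_1$ from Lemma \ref{lemma:majorant}, define
$$ F(x):=g(x,\tfrac12,0)+C_1\psi(x/|x|). $$

(a) If $F(x)\le\eps n+1$, then $\|v\|_\infty^4\le2\eps\le1/16$. So Lemma \ref{lemma:majorant} applies.

(b) Suppose $\|v\|_\infty\le1/2$. By \eqref{eq:dt}, \eqref{eq:gauss}, and $\partial_sg\ge0$, we have $g(x,\frac12,0)\le g(x,t,s)+C\psi(v)$ for all $t\in[\frac18,\frac12]$ and $s\in[0,s_1]$. Hence $F(x)\le\bar g(x,\tau)+C\psi(v)$. It follows that, for any unit $v$, the inequality $F(rv)\ge\eps n$ forces $\bar g(rv,\tau)\ge\eps n/2$ or $\psi(v)\ge c\eps n$. By Theorem \ref{thm:structure} and Lemma \ref{lemma:flat}(iii),
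$$ \mu\{v:F(rv)\ge\eps n\}\le e^{-4\eps n}+Ce^{-c\eps^{2/3}n}. $$
This is at most $e^{-3\eps n}$ if $\eps_0$ is small.

(c) This follows from \eqref{eq:k} and Lemma \ref{lemma:flat}(i), since $\psi(x/|x|)$ is constant along rays.

(d) With probability $1-o(1)$, the norm $|x|$ lies between two positive constants depending on $A$. Then $F(x)\le C(K,A)\psi(x)$ by \eqref{eq:gcrude}. Apply Lemma \ref{lemma:flat}(ii) and Markov's inequality.

This proves Theorem \ref{thm:small}, and with it Theorems \ref{thm:main} and \ref{thm:inv}. \qed

\section{Conclusion}

A symmetric system that depends linearly and isotropically on independent, bounded, centered parameters is controllable from any prescribed nonzero input, except with exponentially small probability. The result does not depend on how those parameters are distributed among the entries of the matrix.

Some related questions are not settled here. We need bounded coefficients, whereas \cite{OT} allows unbounded symmetric entries. The Laplacian of $G(n,p)$ does not satisfy \eqref{eq:iso}, and is not covered. Since we integrate over the eigenvalue in the symmetric case, we obtain no bound on the probability that a symmetric isotropic matrix is singular. Finally, our exponent is small. It would be interesting to know whether, for random signs, the failure probability is at most $(1/2+o(1))^n$ in every orthonormal basis.

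\end{document}
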